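# Least Squares over Large Finite-Precision Deep Networks Converges in Measure under Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unpenalized least squares over fully connected ReLU networks whose weights lie in a fixed finite set and whose outputs are not clipped. The regression function on $[0,1]^d$ has Hölder smoothness $p$. The regressors are $\beta$-mixing and smoothly distributed, and may be transformed lags of the response. The errors are i.i.d., atomless and not sub-Gaussian, with a finite moment of some positive order, however small.

For networks with equal width and depth and about $n/\log n$ weights, every least squares fit converges at a polynomial rate outside a set of vanishing measure. The limit is the regression function if the errors are symmetric, and is determined up to a constant otherwise. If $p\le d/4$ and the tail index is at least $2/3$, which includes Cauchy errors, the rate is Stone's $n^{-p/(2p+d)}$ up to logarithms, without tuning. Under Gaussian errors, the same estimator errs by at least a multiple of $1/\sqrt{\log n}$ on a set of nonvanishing measure. The proofs show that these networks are nearly optimal lossy codes.

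## 1 Introduction

Deep neural networks (DNNs) are often fitted by least squares to economic and financial series with heavy tails. Existing theory treats such tails as an obstacle. Brown (2024) allows dependent, unbounded data by letting the range of the network grow until it contains every observed response. His results need a finite variance, and his rates deteriorate as the sample maximum grows faster. A later version of that paper obtains the rate of Stone (1982) for sub-Gaussian data.

Under Cauchy errors the outlook seems worse. Any weighted average of independent Cauchy variables is at least as dispersed as one of them, so kernel and series least squares estimators fail even with exogenous regressors.

A network whose range contains every response has another option. It can spend its weights on the extreme observations and leave the rest of the noise alone. This paper proves that the least squares criterion forces a large finite-precision network to do so. Take width and depth both equal to $(n/\log n)^{1/3}$. Under the assumptions of Section 3, every minimizer behaves as follows.

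| Errors | Estimation error at a randomly drawn regressor value |
|---|---|
| Cauchy, Laplace, or Student with at least one degree of freedom | at most $n^{-\min\{p/(2p+d),\,1/6\}}(\log n)^C$, with probability tending to one |
| Standard normal | at least $c/\sqrt{\log n}$, with probability bounded away from zero |

The network is far too large by the usual standard, and it overfits Gaussian noise. Heavy tails act as a complexity penalty and make it adapt to the unknown smoothness.

The argument has two parts. Theorems 1 and 2 treat any finite sieve that compresses the errors almost as well as Shannon's bound allows. At a low rate, an optimal code for a source that is not sub-Gaussian reproduces most symbols by a single value, and a nearly optimal code must imitate it. Theorem 3 shows that fully connected networks are such codes: they can use all but a polynomially small fraction of their weights as memory. Theorem 4 combines the two parts.

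These results concern near-global minimizers, not a training algorithm. The weights have finite precision, although the network is evaluated exactly, so Brown's real-valued weights are not covered. Conditional heteroskedasticity is excluded. The bounds hold outside a small exceptional set, and Stone's rate is obtained only for $p\le d/4$.

The closest statistical work is Fan, Gu and Zhou (2024). They show that least squares over bounded ReLU networks can lose a polynomial factor in $L^2$ under heavy tails, because networks can fit outliers. Han and Wellner (2019) and Kuchibhotla and Patra (2022) study least squares over general classes under moment conditions. Guarantees for DNNs under very weak moment conditions use Huber or quantile losses and a network size tuned to the smoothness (Padilla, Tansey and Chen, 2022; Ding, Li and Xue, 2025). We know of no earlier consistency result for DNN least squares with errors that have no mean. She and Owen (2011) make linear least squares robust by adding a penalized parameter for each observation. Here nothing is added or penalized.

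Several tools come from information theory. Lemma 1 starts from the optimality conditions of rate-distortion theory (Csiszár, 1974). Discreteness of optimal reproduction laws goes back to Fix (1978) and Rose (1994). That good codes imitate the optimal channel is due to Weissman and Ordentlich (2005), and denoising by compression to Natarajan (1995) and Donoho (2002). Our code is a sparse-generator code analyzed by second moments, as in Wainwright, Maneva and Martinian (2010). Its implementation uses the digit extraction of Bartlett, Maiorov and Meir (1998). Circuits that waste almost none of their description length go back to Lupanov (1958). Harel et al. (2024) use a construction of this kind to study overfitting by binary-weight classifiers.

Section 2 gives the results for general sieves, and Section 3 applies them to DNNs. Section 4 concludes. Notation and proofs are in the appendices.

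## 2 General sieve estimators

### 2.1 Setting

**Assumption 1.** The data satisfy $Y_t=f_0(X_t)+u_t$ with $X_t\in[0,1]^d$. Each $u_t$ is independent of $(X_1,\dots,X_t,u_1,\dots,u_{t-1})$. The errors have a common atomless law, not depending on $n$, with $P(|u_t|>y)\le C_uy^{-a}$ for some $a,C_u>0$ and all $y>0$.

We call the errors *heavy-tailed* if $E\exp(su_t^2)=\infty$ for every $s>0$.

**Example 1. (Exogenous regressors)** $\{X_t\}$ is a Markov chain, independent of the errors, with uniformly Lipschitz initial and transition densities. This includes i.i.d. regressors with a Lipschitz density.

**Example 2. (Nonlinear autoregression)** Let $T(y)=\frac12+\frac1\pi\arctan y$ and $X_t=(T(Y_{t-1}),\dots,T(Y_{t-d}))$. The errors have a Lipschitz density. The recursion holds for $t\ge1-d$, from starting values independent of the errors.

For bounded $f_0$, Doeblin's condition makes the regressors $\beta$-mixing if the transition densities in Example 1 are bounded below, or if the error density in Example 2 is positive.

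Let $\mathcal F_n$ be a finite set of measurable functions with $\log|\mathcal F_n|\le K_n$. We call $R_n=K_n/n$ its *rate*. Write $\mathrm{RSS}(f)=\sum_{t\le n}(Y_t-f(X_t))^2$. For a nonrandom tolerance $\theta_n\ge0$, a sieve estimator is any $\hat f_n\in\mathcal F_n$ with

$$\mathrm{RSS}(\hat f_n)\le\min_{f\in\mathcal F_n}\mathrm{RSS}(f)+n\theta_n.\tag{2.1}$$

### 2.2 Redundancy

Let $\mu_n$ be the law of $u_t$ conditional on $|u_t|\le\sqrt n$, and let $I(u;V)$ denote mutual information.

**Definition 1. (Test channel)** A test channel of scale $\tau\ge1$ is a random pair $(u,V)$ such that $u\sim\mu_n$, $V$ takes at most $3n^{2/3}$ values, $|V|\le2\tau\sqrt n$, and $E(u-V)^4\le\tau^4\log^3n$.

**Definition 2. (Redundancy)** Let $\rho_n\ge n^{2/3}+n^{1-a/2}\log n$. The sieve has redundancy $\rho_n$ for the given data process if

$$P\Big(\min_{f\in\mathcal F_n}\mathrm{RSS}(f)\le nE(u-V)^2+\tau_n^2\rho_n\Big)\to1$$

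for every sequence of test channels with $\log\tau_n=O(\log n)$ and $n^{2/3}\le nI(u;V)\le K_n-\rho_n$.

Thus $\rho_n$ bounds the description length spent on $f_0$ or wasted. The rest compresses the errors at Shannon's rate.

### 2.3 Convergence rates

Let $\mathbb P_n$ be the empirical law of the regressors, and let $\bar P_n=n^{-1}\sum_{t\le n}P_{X_t}$. All conclusions hold simultaneously for every $\hat f_n$ satisfying (2.1).

**Theorem 1.** *Suppose Assumption 1 holds and the errors are heavy-tailed. There are $R_0\in(0,1/2]$ and $C>0$, depending only on the error law and $a$, with the following property. Let the sieve have redundancy $\rho_n$, with $R_n\le R_0$ and $\rho_n+n\theta_n=o(K_n)$. Put $r_n^2=R_n^{-C}(\rho_n/n+\theta_n)$. Then there are nonrandom constants $m_n$, equal to zero if the errors are symmetric about zero, such that:*

*(i) With probability tending to one, there is a set $\mathcal O$ of at most $5R_nn$ indices with*

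$$\frac1n\sum_{t\notin\mathcal O}\big(\hat f_n(X_t)-f_0(X_t)-m_n\big)^2\le r_n^2.$$

*(ii) If also $R_n\to0$ and $\{X_t\}$ is $\beta$-mixing, then for every $M_n\to\infty$,*

$$\bar P_n\big(|\hat f_n-f_0-m_n|>M_nr_n\big)\to0\quad\text{in probability.}$$

Neither stationarity nor a mixing rate is required. Some constant $m_n$ is unavoidable, because Assumption 1 does not center the errors.

**Theorem 2.** *Suppose Assumption 1 holds with standard normal errors. Let the sieve have redundancy $\rho_n$, with $R_n\to0$ and $\rho_n/n+\theta_n=o(R_n^4)$. Then, with probability tending to one,*

$$\mathbb P_n\big(|\hat f_n-f_0|>\tfrac12\sqrt{R_n}\big)\ge\tfrac1{13}.$$

*If $\{X_t\}$ is $\beta$-mixing, the same holds for $\bar P_n$ with $1/27$ in place of $1/13$.*

Under Gaussian errors the typical error is governed by the size of the sieve. Under heavy tails it is governed by the redundancy, which can be polynomially smaller.

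## 3 Deep neural network estimators

### 3.1 DNN sieve spaces

Fix a finite set $\mathcal W\subset\mathbb R$ containing $0,\pm1,\frac12$, and let $q=|\mathcal W|$. The finite numbers of any standard floating-point format will do.

Let $\mathcal N_n$ consist of the fully connected ReLU networks with $L_n\ge2$ hidden layers of width $H_n$, an affine output, and all weights and intercepts in $\mathcal W$. There is no sparsity constraint and no bound is imposed on the output. The number of parameters is

$$W_n=(L_n-1)H_n^2+(d+L_n+1)H_n+1,$$

and we take $K_n=W_n\log q$.

**Assumption 2.** $f_0$ lies in the unit ball of the Hölder space of order $p>0$ on $[0,1]^d$. It may vary with $n$ within this ball.

The next assumption says that the remote binary digits of one regressor are noise. Write $\{x\}$ for the fractional part of $x$.

**Assumption 3.** There are integers $b=b_n=O(\log n)$ with $b\min\{p,1\}\ge\log_2n$ for which the following holds. On an extended probability space there are a copy $(X_t',Y_t')_{t\le n}$ of the sample and i.i.d. uniform variables $\xi_t$ on $[0,1]$, independent of the copy. With probability tending to one, for all $t\le n$ and $j\le d$,

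$$\lfloor2^bX'_{t,j}\rfloor=\lfloor2^bX_{t,j}\rfloor,\qquad|Y_t'-Y_t|\le n^{-2},\qquad\{2^bX_{t,1}\}=\xi_t,\qquad\{2^bX_{t,j}\}\ge n^{-2}.$$

**Proposition 1.** *Under Assumptions 1 and 2, Examples 1 and 2 satisfy Assumption 3.*

### 3.2 Redundancy of DNN sieves

Define

$$\varepsilon_n^2=n^{-2p/(2p+d)}+n^{-a/2}+\frac1{\min\{H_n,L_n\}}.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold and $W_n\le n$. Then $\mathcal N_n$ has redundancy $\rho_n=n\varepsilon_n^2(\log n)^{C_0}$, where $C_0$ is an absolute constant.*

It matters that the usable memory is $K_n-\rho_n$, with leading constant one. A construction that lost a constant fraction of the weights would not suffice for Theorem 1.

### 3.3 DNNs for nonparametric regression

**Theorem 4.** *Suppose Assumptions 1–3 hold and the errors are heavy-tailed. There are $R_0,C>0$, depending only on the error law and $a$, such that if $R_n=W_n\log q/n\le R_0$ and*

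$$r_n^2:=\Big(\frac{\log n}{R_n}\Big)^C(\varepsilon_n^2+\theta_n)\le1,$$

*then conclusions (i) and (ii) of Theorem 1 hold for $\mathcal F_n=\mathcal N_n$ with this $r_n$.*

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\{X_t\}$ is $\beta$-mixing. Let $H_n=L_n=\lfloor(n/\log n)^{1/3}\rfloor$ and $\theta_n\le n^{-1/3}$.*

*(i) If the errors are heavy-tailed and symmetric about zero, then for some $C$,*

$$\bar P_n\Big(|\hat f_n-f_0|>n^{-\min\{p/(2p+d),\ a/4,\ 1/6\}}(\log n)^C\Big)\to0\quad\text{in probability.}$$

*(ii) If the errors are standard normal, then for some $c>0$, with probability tending to one,*

$$\bar P_n\big(|\hat f_n-f_0|>c/\sqrt{\log n}\big)\ge1/27.$$

**Remark 1.** For $p\le d/4$ and $a\ge2/3$, part (i) gives Stone's rate up to logarithms, with an architecture that depends on neither $p$ nor $a$. This is the right benchmark for convergence in measure too. With i.i.d. uniform regressors and Cauchy errors, Assouad's lemma shows that any estimator misjudges, on average, a fixed fraction of the signs in the usual hypercube of bumps of height $cn^{-p/(2p+d)}$.

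**Remark 2.** Polynomial depth is not needed for consistency. If $\theta_n=0$ and $R_n\asymp1/\log n$, then $r_n\to0$ once $L_n$ is a sufficiently high power of $\log n$.

## 4 Conclusion

For large finite-precision networks, least squares needs neither a variance nor a mean. Errors that are not sub-Gaussian direct the network's spare capacity to a small exceptional set, and the fit elsewhere can be polynomially more accurate than under Gaussian errors.

Four questions remain open. Does the same hold for real-valued weights, whose capacity is known only up to constant factors? Can the exponent $1/6$ be improved? What happens under conditional heteroskedasticity? Does gradient training show the effect?

# Appendices

## A Notation

Logarithms are natural unless marked. Constants $C,c$ may change from line to line, $n$ is large, and the subscript $n$ is often dropped. "W.h.p." means with probability tending to one. Throughout,

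$$\eta=n^{-1/6},\qquad\gamma=n\eta^2=n^{2/3},\qquad\mathcal V=\{j\eta:\ j\in\mathbb Z,\ |j|\le\lceil n^{2/3}\rceil\}.$$

## B Proofs for Section 2

### B.1 The optimal channel at low rate

In this subsection $u\sim\mu_n$.

**Lemma 1.** *Suppose Assumption 1 holds with heavy-tailed errors. There are $I_0,C>0$ such that, for all large $n$ and every $I\in(0,I_0]$, there exist $\tau\in[1,(C/I)^C]$, a number $v^*$, a function $\varphi\ge0$ and a random variable $V\in\mathcal V$ with the following properties. Put $\iota(u,v)=\varphi(u)-(u/\tau-v)^2$.*

*(a) $I(u;V)=E\iota(u,V)=I$, $\ E\varphi(u)\le1$, and $E\varphi(u)^2+E(u/\tau-V)^4\le C\log^2n$.*

*(b) For all real $v$, $\ \log Ee^{\iota(u,v)}\le\eta^2-\frac12(v-v^*)^2\,1\{|v|\le1\}$.*

*(c) For all real $v$, $\ \log Ee^{\iota(u,v)/2}\le\eta^2-\frac18\,1\{|v|>1\}$.*

*If the errors are symmetric about zero, then $v^*=0$.*

**Proof.** *Step 1: optimality conditions.* Fix $\tau\ge16$ and write $w=u/\tau$. For a law $Q$ on $\mathcal V$, let $Z_Q(w)=\sum_vQ(v)e^{-(w-v)^2}$. Choose $Q$ to minimize $-E\log Z_Q(w)$, and set $\varphi(u)=-\log Z_Q(w)\ge0$.

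A nonzero exponential sum has finitely many real zeros, and $u$ is atomless, so the objective is strictly convex. Hence $Q$ is unique, continuous in $\tau$, and symmetric when $u$ is.

Put $G(v)=Ee^{\iota(u,v)}$. The first-order conditions give $G\le1$ on $\mathcal V$, with equality on the support of $Q$. Define $V$ by

$$P(V=v\mid u)=Q(v)e^{\iota(u,v)}.$$

Then $V\sim Q$, and $I(\tau):=I(u;V)=E\iota(u,V)$ is continuous in $\tau$.

Let $d\nu=e^{\iota(u,0)}d\mu_n$. Its total mass is $G(0)\le1$, and

$$\log G(v)=\Lambda(v)-v^2,\qquad\Lambda(v)=\log\int e^{2wv}\,d\nu.$$

Convexity of $\Lambda$ gives $\log G(v)\le(v-v_-)(v_+-v)\le\eta^2$ between adjacent grid points $v_-,v_+$. Beyond the grid, $G$ decreases in $|v|$, because $|w|\le\sqrt n$. Thus $G\le e^{\eta^2}$ everywhere.

Using the grid point nearest to $w$,

$$Ee^{\varphi}\le e^{\eta^2}\sum_{v\in\mathcal V}G(v)\le n.$$

Also $Ee^{-\iota(u,V)}=1$, so $Ee^{(w-V)^2/2}\le\sqrt n$ by Cauchy–Schwarz. These two bounds give the last claim in (a).

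*Step 2: the rate vanishes as $\tau\to\infty$.* Let $\mathcal C=\{|u|\le\sqrt\tau\}$, so that $\mu_n(\mathcal C^c)\le C\tau^{-a/2}$. Compare $Q$ with $(1-1/\tau)\delta_0+Q_0/\tau$, where $Q_0(v)\propto(1+|v|)^{-2}$ on $\mathcal V$. We have $Z_{Q_0}(w)\ge c(2+|w|)^{-2}$.

For the comparison law, $-\log Z$ is at most $3/\tau$ on $\mathcal C$ and at most $C\log(2+|u|)$ off $\mathcal C$. Cauchy–Schwarz yields

$$I(\tau)\le E\varphi\le C\tau^{-\min\{1,a/4\}}.\tag{B.1}$$

*Step 3: strict concavity near zero.* On $\mathcal C$ we have $e^{\iota(u,0)}\ge e^{-w^2}\ge e^{-1/\tau}$. Hence $\nu(\mathcal C)\ge1-\epsilon$ and $\nu(\mathcal C^c)\le\epsilon$, where $\epsilon=1/\tau+C\tau^{-a/2}$. Moreover,

$$\int e^{6|w|}d\nu\le e^{\Lambda(3)}+e^{\Lambda(-3)}\le2e^{10}.$$

For large $\tau$ and $|v|\le1$ we have $\int e^{2wv}d\nu\ge1/2$. Splitting at $\mathcal C$ and using $w^4\le e^{2|w|}$,

$$\Lambda'(v)^2+\Lambda''(v)\le8\int w^2e^{2|w|}d\nu\le\frac{8e^2}\tau+8\sqrt{2e^{10}\epsilon}.$$

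This is at most one for $\tau\ge\tau_0$, where $\tau_0$ does not depend on $n$. Then $(\log G)''\le-1$ on $[-1,1]$, and $\log G$ has an interior maximizer $v^*$ there. This proves (b). Under symmetry $G$ is even, so $v^*=0$.

If $|v|>1$, then $2wv-v^2\le-1/2$ on $\mathcal C$. Apply Cauchy–Schwarz on $\mathcal C$ and on its complement. After enlarging $\tau_0$,

$$Ee^{\iota(u,v)/2}\le e^{-1/4}+\sqrt{2\epsilon}\le e^{-1/8}.\tag{B.2}$$

For $|v|\le1$, (c) follows from Jensen's inequality. Enlarge $\tau_0$ again so that (B.1) gives $E\varphi\le1$.

*Step 4: the rate at $\tau_0$ stays positive.* Only this step uses heavy tails. By $x\ge1-e^{-x}$, the bound $G\le1$ on $\mathcal V$, and (B.2),

$$\frac{I(\tau_0)}2\ge\sum_vQ(v)\big(1-Ee^{\iota(u,v)/2}\big)\ge(1-e^{-1/8})\,Q(|v|>1).$$

By (b), the support points of $Q$ in $[-1,1]$ lie within $2\eta$ of $v^*$.

Suppose $I(\tau_0)\to0$ along a subsequence of $n$. Passing to a further subsequence, $v^*\to v_0$ and $Z_Q(w)\to e^{-(w-v_0)^2}$ pointwise. Fatou's lemma, applied to $G(v_0+x)\le e^{\eta^2}$, gives

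$$E\exp\{2x(u_1/\tau_0-v_0)\}\le e^{x^2}\quad\text{for all real }x.$$

Then $u_1$ is sub-Gaussian, a contradiction. Hence $I(\tau_0)\ge I_0>0$ for all large $n$. By continuity and (B.1), $I(\tau)=I$ for some $\tau\in[\tau_0,(C/I)^C]$. ∎

### B.2 From the sample to the population

**Lemma 2.** *Suppose $\{X_t\}$ is $\beta$-mixing and $R_n\to0$. Uniformly over any nonrandom family of at most $e^{K_n}$ measurable sets $B$,*

$$\bar P_n(B)\le2\mathbb P_n(B)+o_P(1),\qquad\mathbb P_n(B)\le2\bar P_n(B)+o_P(1).$$

**Proof.** Let $p_t(B)=P(X_t\in B\mid X_s,\ s\le t-k)$. Both $\exp\{p_t(B)/2-1_B(X_t)\}$ and $\exp\{1_B(X_t)-2p_t(B)\}$ have conditional mean at most one. Multiply along each residue class modulo $k$, combine the classes by Hölder's inequality, and take a union bound. With probability at least $1-2/n$, for every $B$ in the family,

$$\max\Big\{\sum_t\big[\tfrac12p_t(B)-1_B(X_t)\big],\ \sum_t\big[1_B(X_t)-2p_t(B)\big]\Big\}\le k(K+\log n).$$

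Also $E\sup_B|n^{-1}\sum_tp_t(B)-\bar P_n(B)|\le\beta(k)$. Let $k\to\infty$ slowly. ∎

### B.3 Proof of Theorem 1

Take $R_0=\min\{I_0,1/2\}$, and apply Lemma 1 with $I=(K-\rho)/n$. Then $(u,\tau V)$ is a test channel of scale $\tau$, with distortion $\tau^2(E\varphi-I)$. Definition 2 and (2.1) give, w.h.p.,

$$\mathrm{RSS}(\hat f)/\tau^2\le nE\varphi-K+2\rho+n\theta.$$

Let $\mathcal T=\{t\le n:|u_t|\le\sqrt n\}$. By Markov's and Chebyshev's inequalities, w.h.p. $|\mathcal T^c|\le\rho$ and $\sum_{\mathcal T}\varphi(u_t)\ge nE\varphi-2\rho$.

Write $\Delta_t(f)=(f-f_0)(X_t)/\tau$ and $\hat\Delta_t=\Delta_t(\hat f)$. Dropping the squared residuals outside $\mathcal T$, we obtain

$$\sum_{t\in\mathcal T}\iota(u_t,\hat\Delta_t)\ge K-4\rho-n\theta.\tag{B.3}$$

For fixed $f$, the error $u_t$ is independent of $\Delta_t(f)$ and the past. Parts (b) and (c) of Lemma 1 therefore define two exponential supermartingales. By a union bound, with probability at least $1-2/n$, every $f\in\mathcal F_n$ satisfies

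$$\sum_{t\in\mathcal T}\Big[\iota(u_t,\Delta_t)+\tfrac12(\Delta_t-v^*)^2\,1\{|\Delta_t|\le1\}\Big]\le K+\log n+\gamma,$$

$$\sum_{t\in\mathcal T}\Big[\tfrac12\iota(u_t,\Delta_t)+\tfrac18\,1\{|\Delta_t|>1\}\Big]\le K+\log n+\gamma.$$

Both right sides are at most $K+2\rho$. Let $\mathcal O=\mathcal T^c\cup\{t:|\hat\Delta_t|>1\}$. Substituting (B.3), the term $K$ cancels in the first inequality, and we get

$$\sum_{t\notin\mathcal O}(\hat\Delta_t-v^*)^2\le12\rho+2n\theta,\qquad|\mathcal O|\le4K+33\rho+4n\theta\le5K.$$

Set $m_n=\tau v^*$. Since $I\ge R/2$ and $R\le1/2$, we have $12\tau^2\le R^{-C}$ for a suitable $C$. This proves (i).

By (i), w.h.p. $\mathbb P_n(|\hat f-f_0-m_n|>M_nr_n)\le5R+M_n^{-2}$. Lemma 2 gives (ii). ∎

### B.4 Proof of Theorem 2

Put $\delta=\rho/n+\theta$. Write a standard normal $u$ as $V_0+e$, where $V_0$ and $e$ are independent centered normals and $Ee^2=e^{-2(K-2\rho)/n}$. Let $V$ be the point of $\mathcal V$ nearest to $V_0$. Then $E(u-V)^2\le Ee^2+\eta^2$. Shannon's lower bound and data processing give

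$$-\tfrac12\log E(u-V)^2\le I(u;V)\le(K-2\rho)/n.$$

Conditioning on $|u|\le\sqrt n$ changes these quantities by exponentially small amounts. So Definition 2 applies with $\tau=1$, and w.h.p. $\mathrm{RSS}(\hat f)\le ns^2+Cn\delta$, where $s^2=e^{-2R}$.

Let

$$\iota(u,v)=R+\frac{u^2}2-\frac{(u-v)^2}{2s^2},$$

the log density ratio of $N(v,s^2)$ to $N(0,1)$. Put $\hat\Delta=\hat f-f_0$. Since $\sum_tu_t^2\ge n-\gamma$ w.h.p., we have $\sum_t\iota(u_t,\hat\Delta(X_t))\ge K-Cn\delta$.

For $j=1,2$, let $\psi_j(u,v)=\cos(ju)-e^{-j^2s^2/2}\cos(jv)$. It has mean zero when $u\sim N(v,s^2)$. Hoeffding's lemma then gives $Ee^{\iota(u_t,v)+x\psi_j(u_t,v)}\le e^{x^2/2}$ for all $v$ and $x$. The union bound of B.3, with $x=\pm\sqrt\delta$, yields $|\sum_t\psi_j(u_t,\hat\Delta(X_t))|\le Cn\sqrt\delta$ w.h.p. Hence

$$\mathbb P_n\cos(j\hat\Delta)=e^{-j^2(1-s^2)/2}+o(R^2),\qquad j=1,2.$$

For $g=1-\cos\hat\Delta$, this gives $\mathbb P_ng=(1+o(1))R$ and $\mathbb P_ng^2=(3+o(1))R^2$. By the Paley–Zygmund inequality,

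$$\mathbb P_n\big(g\ge\tfrac12\mathbb P_ng\big)\ge\tfrac1{12}-o(1).$$

Since $g\le\hat\Delta^2/2$, the first claim follows. Lemma 2 gives the second. ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 1

Take $b$ to be a large multiple of $\log n$. Split the data into a coarse part $\mathbf C$ and fractional parts $\mathbf F$ as follows.

- In Example 1, $\mathbf C=(\lfloor2^bX_t\rfloor,u_t)_{t\le n}$ and $\mathbf F=(\{2^bX_t\})_{t\le n}$.
- In Example 2, $\mathbf C$ consists of the starting values and of $\lfloor2^bT(Y_t)\rfloor$ for $1-d\le t\le n$. The vector $\mathbf F$ holds the corresponding fractional parts.

In each transition density, truncate the conditioning variables to $b$ digits and average the density over dyadic cells of side $2^{-b}$. This changes each transition by $O(n^{-2})$ in total variation. For Example 1 this is immediate. In Example 2, the range $|Y_t|\le n^{2/a}+1$ has conditional probability $1-O(n^{-2})$. On it, the conditional density of $T(Y_t)$ is Hölder in all arguments, with constant $n^C$.

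Under the modified transitions, $\mathbf F$ is uniform and independent of $\mathbf C$. So the true law of $(\mathbf C,\mathbf F)$ is within $O(1/n)$ of the product of the law of $\mathbf C$ and the uniform law.

Draw the copy conditionally independently of the sample given $\mathbf C$. A maximal coupling, conditional on the copy, gives uniform variables that are independent of the copy and equal $\mathbf F$ w.h.p. These supply the $\xi_t$ and the lower bound on the fractional parts.

Finally, $|Y_t-Y_t'|\le n^{-2}$ w.h.p. In Example 1 this follows from Hölder continuity of $f_0$. In Example 2 it holds because $T^{-1}$ is $n^C$-Lipschitz on the relevant range. ∎

### C.2 Using almost every weight as memory

A *lookup program of size $S$* is a Boolean circuit with at most $S$ inputs and gates in total. Its inputs are the first $b_j$ binary digits of each coordinate $x_j$. Its output is a signed binary fixed-point number with at most $S$ digits. Some gates are *table gates*. The $i$th table gate receives an address and returns the corresponding entry of its own table, which holds $M_i$ symbols from $\{0,\dots,q-1\}$.

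**Lemma 3.** *There is $C_1=C_1(\mathcal W,d)$ with the following property. If $S\ge\log_2W$ and*

$$\sum_iM_i\le W-C_1S^3(H^2+HL),$$

*then some network in $\mathcal N_n$ agrees with the program at every $x\in[0,1]^d$ with $\min_j\{2^{b_j}x_j\}\ge2^{-S}$.*

**Proof.** The hypothesis forces $H$ and $L$ to exceed a large multiple of $S^3$. In each layer, reserve $h=O(S^2)$ *control units*. Call the other $N=H-h$ units *memory units*. Weights not specified below are zero.

*Control units.* With weights $0,\pm1,\frac12$, control units can copy, add and halve nonnegative numbers. They double a number by adding two copies of it. They evaluate a Boolean gate in two layers, and a conjunction of any number of literals in $O(1)$ layers.

To extract digits, start from $r=x_j$ and repeat

$$\text{digit}=\min\{1,2^{2S}(2r-1)_+\},\qquad r\leftarrow2r-\text{digit}.$$

Under the condition on $x$, we have $2r-1\ge2^{-2S}$ whenever the true digit is one, so the extraction is exact. It takes $O(S^2)$ layers in all. The gates are then evaluated in order, and the output number is assembled by Horner's rule.

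*Table gates.* Identify the symbols with the elements of $\mathcal W$. Store table $i$ in the $N\times N$ weight matrices joining the memory units of consecutive layers. This takes a run of $\lceil M_i/N^2\rceil$ consecutive matrices. Before the run, $O(S^2)$ Boolean gates convert the address into a matrix number, a row and a column.

Fix an integer $c_0>\max_{w\in\mathcal W}|w|$. Suppose the addressed matrix joins layers $l-1$ and $l$. We select the addressed column unit in layer $l-1$, the addressed row unit in layer $l$, and no other memory unit in the run. The control units send the following signals to each layer of the run.

- A *drive*, received by every memory unit with weight one. It equals $1$ for layer $l-1$, $c_0$ for layer $l$, and zero otherwise.
- An *inhibitor* for each digit position $k$ and each $e\in\{0,1\}$. It equals zero if this layer has a selected unit whose index has $k$th binary digit $e$, and equals $2c_0^2+c_0$ otherwise. Every memory unit whose index has $k$th digit $e$ receives it with weight $-1$.

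These weights do not depend on the address. Each signal is a constant-depth function of the stored address, so $O(S)$ control units per layer produce all the signals.

A memory unit escapes inhibition exactly when it is selected. By induction along the run, every unselected unit outputs zero. The selected column unit outputs $1$. The selected row unit outputs $w+c_0\in(0,2c_0)$, where $w$ is the addressed weight.

One control unit accumulates the outputs of all memory units in the run, and ends with $1+w+c_0$. Finitely many comparisons with dyadic constants convert this number to the symbol.

*Counting.* The construction uses $O(S^3)+\sum_iM_i/N^2$ layers. Since

$$\big(L-O(S^3)\big)(H-h)^2\ge W-O(S^3)(H^2+HL),$$

it fits when $C_1$ is large. Any remaining layers copy the result. ∎

### C.3 Proof of Theorem 3

Fix test channels as in Definition 2, and write $I=I(u;V)$. Shift $V$ by a constant so that $E(u-V)=0$. This preserves $I$, does not increase the distortion, and multiplies the fourth moment by at most 16. Let $Q$ be the law of $V$, and let

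$$\iota(u,v)=\log\frac{P(V=v\mid u)}{Q(v)}.$$

*Step 1: the regression function.* Divide $[0,1]^d$ into $k\asymp n^{d/(2p+d)}$ dyadic cubes. Let $f^*(x)$ be the Taylor polynomial of $f_0$ on the cube containing $x$, with coefficients rounded to $O(\log n)$ digits, evaluated at the $b$-digit truncation of $x$. Then

$$\|f^*-f_0\|_\infty^2\le Cn^{-2p/(2p+d)}.$$

*Step 2: a set of good reproductions.* Work with the copy in Assumption 3, and let $u_t'=Y_t'-f_0(X_t')$. Call $t$ *extreme* if $|u_t'|>\sqrt n$. For extreme $t$, let $\tilde u_t$ be a fresh draw from $\mu_n$. Otherwise let $\tilde u_t=u_t'$. Then $\tilde u_t\sim\mu_n$ is independent of $X_t'$ and the past.

Put $\iota_t(v)=\iota(\tilde u_t,v)$ and $e_t=(f_0-f^*)(X_t')$. Let $\mathcal G$ be the set of vectors $(v_1,\dots,v_n)$ such that

1. $Q(v_t)\ge n^{-2}$ for every $t$;
2. $\big|\sum_t\iota_t(v_t)-nI\big|\le\gamma$;
3. $\sum_t\big(1-e^{-\iota_t(v_t)/2}\big)\ge nI/\log^2n$;
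4. $\sum_t(\tilde u_t+e_t-v_t)^2\le nE(u-V)^2+\tau^2\gamma+n\|f^*-f_0\|_\infty^2$.

Draw $V_t$ by passing $\tilde u_t$ through the channel, independently over $t$. We claim that $(V_t)\in\mathcal G$ w.h.p.

Condition 1 fails with probability at most $3n^{-1/3}$. Since $Ee^{\iota(u,V)}\le E[1/Q(V)]\le n$ and $Ee^{-\iota(u,V)}\le1$, we have $E\iota(u,V)^2\le C\log^2n$. Chebyshev's inequality gives condition 2. It also gives condition 4, because the cross terms $e_t(\tilde u_t-V_t)$ are martingale differences.

For condition 3, let $E_0$ denote expectation under $\mu_n\otimes Q$, and put $\lambda=e^\iota$. Then

$$I=E_0[\lambda\log\lambda-\lambda+1],\qquad E\big[1-e^{-\iota(u,V)/2}\big]=\tfrac12E_0(\sqrt\lambda-1)^2.$$

For $\lambda\le n^3$ we have $\lambda\log\lambda-\lambda+1\le C(\log n)(\sqrt\lambda-1)^2$. The set $\{\lambda>n^3\}$ contributes at most $3n^{-2}\log n$ to $I$. So the sum in condition 3 has mean at least $cnI/\log n$ and variance at most $n$. Since $nI\ge n^{2/3}$, the claim follows.

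Thus, w.h.p., $\mathcal G$ has conditional probability at least $1/2$ given the copy and the $\tilde u_t$. On that event, condition 2 gives

$$Q^{\otimes n}(\mathcal G)\ge\tfrac12e^{-nI-\gamma}.$$

Condition on such a realization. The $\xi_t$ remain i.i.d. uniform.

*Step 3: a code that needs few lookups.* Choose a prime $\ell\in[n^4,2n^4]$. Let $\Gamma$ map $\lfloor\ell Q(v)\rfloor$ consecutive elements of $\mathbb Z_\ell$ to each value $v$, and map the remaining elements to a dummy symbol. Let $\sigma$ be the fraction of $\mathbb Z_\ell^n$ that $\Gamma$ maps coordinatewise into $\mathcal G$. By condition 1, $\sigma\ge\frac14e^{-nI-\gamma}$.

Take $D=\lceil\log^5n\rceil$ tables, each of length

$$M=\Big\lceil\frac{nI+3\gamma}{D\log q}\Big\rceil\le\frac{5nI}D.$$

From disjoint blocks of $\lceil7\log_2n\rceil$ digits of $\xi_t$, reduced modulo $M$ or $\ell$, form addresses $A_{t,1},\dots,A_{t,D}$ and coefficients $B_{t,0},\dots,B_{t,D}\in\mathbb Z_\ell$. Up to total variation $o(1)$, all these variables are independent and uniform, and we treat them as such. For table contents $\omega\in\{0,\dots,q-1\}^{D\times M}$, define

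$$z_t(\omega)=B_{t,0}+\sum_{i=1}^DB_{t,i}\,\omega_{i,A_{t,i}}\pmod\ell,\qquad v_t(\omega)=\Gamma(z_t(\omega)).$$

Let $J$ count the $\omega$ with $v(\omega)\in\mathcal G$. Then $EJ=q^{DM}\sigma\ge e^{2\gamma}/4$. We show that $J>0$ w.h.p.

Fix $\omega,\omega'$ differing in $j$ entries. Let $\mathcal E$ be the set of $t$ whose addresses hit a differing entry. Each $t$ belongs to $\mathcal E$ independently, with a common probability $\pi\ge1-e^{-j/M}$. The vector $z(\omega)$ is uniform and independent of $\mathcal E$. Given both, $z(\omega')$ agrees with $z(\omega)$ off $\mathcal E$ and is uniform on $\mathcal E$.

*Distant pairs, $j\ge6M\log n$.* Given $\mathcal E$, the pair $(z(\omega),z(\omega'))$ is uniform on a set of size $\ell^{n+|\mathcal E|}$. So both words lie in $\mathcal G$ with probability at most

$$\sigma^2E\,\ell^{\,n-|\mathcal E|}=\sigma^2\big(\pi+(1-\pi)\ell\big)^n\le\sigma^2e^{2/n}.$$

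*Close pairs, $j<6M\log n$.* Here $\pi\ge j/(12M\log n)$. Condition on $v(\omega)=v\in\mathcal G$. If also $v(\omega')\in\mathcal G$, condition 2 implies

$$\sum_{t\in\mathcal E}\big[\iota_t(v_t(\omega'))-\iota_t(v_t)\big]\ge-2\gamma.$$

Assign $\iota_t=-\infty$ to the dummy symbol, and note that $\sum_{v'}Q(v')e^{\iota_t(v')/2}\le1$. Markov's inequality and condition 3 bound the conditional probability by

$$e^\gamma\prod_t\big(1-\pi+\pi e^{-\iota_t(v_t)/2}\big)\le\exp\Big(\gamma-\frac{\pi nI}{\log^2n}\Big)\le e^\gamma n^{-3j}.$$

At most $(qDM)^j\le n^{2j}$ contents $\omega'$ lie at distance $j$ from $\omega$.

Summing over both kinds of pairs, $EJ^2\le e^{2/n}(EJ)^2+2e^\gamma EJ$. Hence $\mathrm{Var}(J)/(EJ)^2\to0$, and w.h.p. there is an $\omega$ with $v(\omega)\in\mathcal G$.

*Step 4: the program.* The program reads $b$ digits of each coordinate and $O(D\log n)$ further digits of the first. At $X_t$, these further digits are those of $\xi_t$. It performs three tasks.

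- It computes $f^*$, using $O(\log n)$ tables of length $k$.
- It computes $z_t(\omega)$ by $D$ lookups. It then finds $\Gamma(z_t(\omega))$ to accuracy $n^{-2}$ by binary search in a list of at most $3n^{2/3}$ records, and adds the result to $f^*$.
- It searches a sorted list of the extreme observations, keyed by the first $\lceil3\log_2n\rceil$ digits of $\xi_t$. On a match it instead outputs $Y_t'$ to accuracy $n^{-2}$.

W.h.p. all $n$ keys are distinct, at most $n^{1-a/2}\log n$ observations are extreme, and $\max_t|Y_t'|\le n^{2/a}+1$. So every record has $O(\log n)$ digits. Each step of a binary search uses its own copy of the list.

The program has size at most an absolute power of $\log n$. Its tables, other than $\omega$, have total length at most $(k+n^{2/3}+n^{1-a/2})$ times such a power.

Since $W\le n$, both $H^2+HL$ and $n^{2/3}$ are $O(n/\min\{H,L\})$. Also, $nI\le K-\rho$ gives

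$$DM\le W-(\rho-3\gamma)/\log q+D.$$

Thus the hypothesis of Lemma 3 holds when $C_0$ is large. Its condition on fractional parts holds w.h.p. at every $X_t$, by Assumption 3 and the uniformity of $\xi_t$.

The resulting network has residual $\tilde u_t+e_t-v_t(\omega)+O(n^{-2})$ at ordinary observations and $O(n^{-2})$ at extreme ones. By condition 4, its residual sum of squares is at most $nE(u-V)^2+\tau^2\rho$. ∎

### C.4 Proofs of Theorem 4 and Corollary 1

Choose $C$ larger than $C_0+1$ and than the constant in Theorem 1. Then $r_n\le1$ implies $\rho_n+n\theta_n=o(K_n)$ for the redundancy in Theorem 3. Theorem 1 applies and gives Theorem 4.

In Corollary 1, $R_n\asymp1/\log n$ and $1/\min\{H_n,L_n\}\asymp(\log n/n)^{1/3}$. Part (i) follows from Theorem 4 with $M_n=\log n$. Part (ii) follows from Theorems 2 and 3. ∎
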